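# TIGHT RATES FOR THE EXTENDED RITZ METHOD OVER ADMISSIBLE SETS WITH EMPTY INTERIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error estimates of Kůrková and Sanguineti for the extended Ritz method require the admissible set to have an interior point. The cost of weakening this requirement is determined for trigonometric polynomials with $n$ free integer frequencies in $\mathcal L_p$ of the torus, $1<p<\infty$, where solutions with summable Fourier coefficients have the unconstrained rate $n^{-1/2}$. For closed convex translation-invariant sets containing a uniform-norm ball around a constant, the worst-case rate is shown to be exactly $n^{-1/4}$. For the cone of nonnegative functions, a solution $|h|^2$, where $h$ has summable Fourier coefficients, is approximated at the rate $n^{-1/3}$. The square of one lacunary series shows, for all $n$ at once, that this rate is optimal up to a logarithmic factor. The same lower bound holds under the amplitude constraint $|g|\le1$. In the lower bounds, the sizes of the frequencies and coefficients are unrestricted.

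**Key words.** extended Ritz method, variable-basis approximation, lower bounds, pointwise constraints, nonnegative trigonometric polynomials, Riesz products

**AMS subject classifications.** 41A25, 41A29, 42A10, 42A55, 90C25

## 1. Introduction

Admissible solutions of optimization problems often have to satisfy inequalities at every point: a density is nonnegative, and a control has a limited amplitude. The extended Ritz method [21] minimizes a functional over $M\cap \mathrm{span}_nG$, the set of those linear combinations of $n$ elements of a basis $G$ that belong to the admissible set $M$. Its accuracy therefore depends on the existence of approximants that are both sparse and exactly feasible.

Without constraints, the theorem of Maurey, Jones, and Barron [16, 11, 1] gives the rate $n^{-1/2}$ in a Hilbert space for every function of finite $G$-variation. Kůrková and Sanguineti [13, Theorems 4.2 and 4.3] carried this estimate and its $\mathcal L_p$ counterpart over to closed convex sets with $0\in\mathrm{int}\,M$. They noted that the hypothesis is restrictive. In particular, sign and amplitude constraints define sets with empty interior in $\mathcal L_p$, although these sets contain balls of the uniform norm. It is natural to ask whether such balls suffice to preserve the rate.

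Related work does not answer this question. Unconstrained $n$-term trigonometric approximation was studied in [7]. The greedy optimization methods of [8, 19] work over the whole space or over the convex hull of the basis. Constrained approximation from linear spaces has a large literature (see, e.g., [10]). In that setting, DeVore, Petrova, Siegel, and Wojtaszczyk [6] recently found severe losses for general constraints, but typically none for classical smoothness constraints. Sparse sum-of-squares certificates for nonnegative functions on finite groups were investigated in [9, 20], and [20] uses the Fourier $\ell_1$-norm of a square root. We know of no earlier proof that, for the trigonometric basis and Lebesgue measure, a sign or amplitude constraint changes the exponent $1/2$.

We prove that it does, and we identify two new exponents. All results concern cosines with free integer frequencies and free phases in $\mathcal L_p(\mathbb T^d)$, $1<p<\infty$.

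First, suppose that $M$ is closed, convex, and translation-invariant, and contains a uniform-norm ball around a constant. Then an estimate of the form given in [13] holds with the rate $n^{-1/4}$, independently of $d$. For a suitable such set, this order is exact. Without translation invariance there is no uniform rate.

Second, let $M$ be the cone of nonnegative functions. If $h$ has finite variation, then $|h|^2$ can be approximated within $M$ at the rate $n^{-1/3}$. This exponent is exact, too. For

$$H(x)=\sum_{j\ge1}\frac{\cos(2^{j^2}x)}{j\ln^2(j+1)}\tag{1.1}$$

and almost every $x_0$, the distance from $(H-H(x_0))^2$ to the nonnegative $n$-term polynomials is $n^{-1/3+o(1)}$. So accuracy $\varepsilon$ requires $\varepsilon^{-3+o(1)}$ terms, while $O(\varepsilon^{-2})$ terms suffice without the sign constraint. For the class of all nonnegative functions of finite variation, our results place the exponent between $1/4$ and $1/3$, but do not determine it.

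Section 2 fixes notation. Sections 3 and 4 contain the upper and lower bounds for translation-invariant sets. Section 5 treats nonnegative solutions, and Section 6 amplitude constraints. Section 7 discusses the results. The Appendix states the classical inequalities that we quote.

## 2. Preliminaries

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Every torus carries normalized Lebesgue measure, and $\mathcal L_p$ consists of real-valued functions. Throughout, $p\in(1,\infty)$, $q=p/(p-1)$, and $p_*=\max(p,2)$. The letters $c,C$ denote positive constants that may change between occurrences and, unless stated otherwise, depend only on $p$. The distance from $f$ to a set $A$ is written $\|f-A\|_p$. A set $M$ is *translation-invariant* if $g\in M$ implies $g(\cdot+t)\in M$ for all $t$.

On $\mathbb T^d$ we use the basis
$$G=\{\cos(\omega\cdot x+b):\ \omega\in\mathbb Z^d,\ b\in\mathbb R\},$$
which contains the constant $1$. The *$G$-variation* is the Minkowski functional of the closed convex hull of $G=-G$. For this basis,
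$$\|f\|_G=\sum_\omega|\hat f(\omega)|.$$
Indeed, the unit ball of the right-hand side is closed, convex, and contains $G$, while $f=\sum_\omega|\hat f(\omega)|\cos(\omega\cdot x+\arg\hat f(\omega))$. We use the same formula for complex functions. Note that $\|f\|_\infty\le\|f\|_G$ and $\|fh\|_G\le\|f\|_G\|h\|_G$.

If $0<\|h\|_G<\infty$, a *sample* of $h$ is a random function $Z$ equal to $(\hat h(\omega)/|\hat h(\omega)|)e^{i\omega\cdot x}$ with probability $|\hat h(\omega)|/\|h\|_G$. Thus $|Z|=1$, $\mathrm{Re}\,Z\in G$, and $\mathbb EZ=h/\|h\|_G$. We need Maurey's argument in the following form (cf. [4, Section 3]).

**Proposition 2.1.** *There is an absolute constant $C_0$ such that for every $s\ge2$ and every positive integer $N$:*

*(i) if $Z_1,\dots,Z_N$ are independent random functions with $|Z_j|\le2$, then*
$$\Big(\mathbb E\Big\|\frac1N\sum_j(Z_j-\mathbb EZ_j)\Big\|_s^s\Big)^{1/s}\le C_0\sqrt{s/N};$$

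*(ii) for every real $f$ of finite variation, there is $u\in\mathrm{span}_NG$ with $\|u\|_\infty\le\|f\|_G$ and $\|f-u\|_s\le C_0\|f\|_G\sqrt{s/N}$.*

*Proof.* For (i), apply Proposition A.1 (i) at each point and integrate. For (ii), take the real part of an average of $N$ independent samples and multiply it by $\|f\|_G$. □

Together with [13, Lemma 4.1], item (ii) gives the rate $n^{-1/2}$ for every $p$ when $M$ is closed and convex and $0\in\mathrm{int}\,M$.

We shall also use products of lacunary cosines. For a finite set $A\subset\{\cos 3^jx:j\ge0\}$, put $\pi_A=\prod_{v\in A}v$, with $\pi_\emptyset=1$. An integer has at most one representation $\sum\epsilon_j3^j$ with $\epsilon_j\in\{-1,0,1\}$. So the functions $\pi_A$ have pairwise disjoint symmetric spectra, and the nonzero Fourier coefficients of $\pi_A$ equal $2^{-|A|}$. We say that $g$ *occupies* $A$ if the spectra of $g$ and $\pi_A$ intersect. A function from $\mathrm{span}_nG$ occupies at most $n$ sets.

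## 3. Rates of approximate optimization over translation-invariant sets

In [13, Lemma 4.1], an approximant is made feasible by moving it toward an interior point. When $M$ contains only a uniform-norm ball, this requires a uniform approximation. We obtain one after averaging the solution over its almost periods.

The next lemma is a variant of a theorem of Croot, Łaba, and Sisask [4, Theorem 1.2]. A pigeonhole argument in the spirit of [5] replaces their Bohr set and saves a logarithm.

**Lemma 3.1.** *Let $\|f\|_G<\infty$ and let $k$ be a positive integer. There is a closed set $\Omega\subseteq\mathbb T^d$ of measure at least $4^{-k}$ such that $\|f(\cdot+t)-f\|_p\le C\|f\|_G/\sqrt k$ for all $t\in\Omega$.*

*Proof.* Assume $\|f\|_G=1$ and put $\eta=C_0\sqrt{p_*/k}$. By Proposition 2.1 (i), we can fix values $Z_1,\dots,Z_k$ of samples of $f$ whose average $F$ satisfies $\|f-F\|_p\le\eta$.

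Each translate of $F$ has the form $k^{-1}\sum c_jZ_j$ with $|c_j|=1$. Choose independent random $\sigma_j\in\{\pm1\pm i\}$ with $\mathbb E\sigma_j=c_j$. By Proposition 2.1 (i), the translate lies within $\eta$ of one of the $4^k$ functions $F_\sigma=k^{-1}\sum\sigma_jZ_j$.

Hence the closed sets $\Omega_\sigma=\{t:\|f(\cdot+t)-F_\sigma\|_p\le2\eta\}$ cover $\mathbb T^d$. Take one of measure at least $4^{-k}$ and a point $t_0$ in it. The set $\Omega=\Omega_\sigma-t_0$ satisfies the statement with the bound $4\eta$. □

**Theorem 3.2.** *Let $M\subseteq\mathcal L_p(\mathbb T^d)$ be closed, convex, and translation-invariant, and let $\{g:\|g-a\|_\infty\le r\}\subseteq M$ for some $a\in\mathbb R$ and $r>0$. Let $f\in M$, $\|f\|_G<\infty$, $n\ge2$, and*
$$\Delta_n=C\Big(1+\frac{\|f-a\|_p}{r}\Big)\frac{\|f\|_G}{n^{1/4}}.$$
*For a suitable $C$ depending only on $p$:*

*(i) there is $g\in M\cap\mathrm{span}_nG$ with $\|f-g\|_p\le\Delta_n$;*

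*(ii) if $f$ minimizes $\Phi:\mathcal L_p\to\mathbb R$ over $M$, $\alpha$ is the modulus of continuity of $\Phi$ at $f$, and $g_n$ minimizes $\Phi$ over $M\cap\mathrm{span}_nG$ to within $\varepsilon_n$, then $\Phi(g_n)-\Phi(f)\le\alpha(\Delta_n)+\varepsilon_n$.*

*Proof.* (i) We may assume $f\ne0$. Take $k=\lceil\sqrt n\rceil$ and $\Omega$ from Lemma 3.1, and define
$$Su(x)=\frac1{|\Omega|}\int_\Omega u(x+t)\,dt.$$
The assumptions on $M$ give $Sf\in M$, and the lemma gives $\|Sf-f\|_p\le C\|f\|_G/\sqrt k$. The operator $S$ maps $\mathrm{span}_{n-1}G$ into itself. By Hölder's inequality,
$$\|Su\|_\infty\le|\Omega|^{-1/(2k)}\|u\|_{2k}\le2\|u\|_{2k}.$$
So Proposition 2.1 (ii) with $s=2k$ provides $u\in\mathrm{span}_{n-1}G$ such that
$$\|Su-Sf\|_\infty\le\delta:=4C_0\|f\|_G\sqrt{k/n}.$$
The function
$$g=\frac{r\,Su+\delta a}{r+\delta}=\frac r{r+\delta}\,Sf+\frac\delta{r+\delta}\Big(a+\frac r\delta(Su-Sf)\Big)$$
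belongs to $M\cap\mathrm{span}_nG$. Moreover,
$$\|g-f\|_p\le\|Sf-f\|_p+\delta+\frac\delta r\|f-a\|_p\le\Delta_n.$$

(ii) For this $g$, we have $\Phi(g_n)\le\Phi(g)+\varepsilon_n\le\Phi(f)+\alpha(\Delta_n)+\varepsilon_n$. □

The theorem applies to amplitude constraints. It also applies to the cone $M_+=\{g\in\mathcal L_p:g\ge0\}$. Taking $a=r=\|f\|_G$, we get for $f\in M_+$
$$\|f-M_+\cap\mathrm{span}_nG\|_p\le C\|f\|_G\,n^{-1/4}.\tag{3.1}$$

## 4. Tightness of the rate for translation-invariant sets

Our example has $3k$ large terms and $k^2$ small ones. Accuracy of order $k^{-1/2}$ forces an approximant to retain the large terms, and feasibility then forces it to reproduce the sum of the small ones uniformly. To show that this takes order $k^2$ terms, we construct a test function from complex Riesz products, a device of Salem and Zygmund [18].

In a set $V=\{\xi_j,\eta_j,\zeta_j:j\in\mathbb Z/k\mathbb Z\}$ of $3k$ elements, call the $k^2$ subsets $\{\xi_j,\eta_l,\zeta_{j+l}\}$ *triples*. Each element lies in exactly $k$ triples.

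**Lemma 4.1.** *For every family $\mathcal F$ of triples, there are random variables $Y_v\in[-1,1]$, $v\in V$, whose moments $\mu(A)=\mathbb E\prod_{v\in A}Y_v$ satisfy:*

*(i) $\mu(A)=1/(4\sqrt k)$ for $A\in\mathcal F$, and $\mu(A)=0$ for $|A|=1$;*

*(ii) $|\mu(A)|\le C_1/k$ for all nonempty $A\notin\mathcal F$, where $C_1$ is an absolute constant.*

*Proof.* Let $E_j$ be the set of pairs $\{\eta_l,\zeta_{j+l}\}$ that form with $\xi_j$ a triple from $\mathcal F$. The sets $E_j$ are disjoint matchings in a simple bipartite graph. Let all $Y_{\eta_l}$ and $Y_{\zeta_l}$ be independent uniform signs, and put
$$Y_{\xi_j}=\frac14\,\mathrm{Im}\prod_{\{\eta,\zeta\}\in E_j}\big(1+ik^{-1/2}Y_\eta Y_\zeta\big).$$
Then $|Y_{\xi_j}|\le\frac14(1+1/k)^{k/2}<\frac12$.

For nonempty $A$, let $J=\{j:\xi_j\in A\}$, $b=|J|$, and $A'=A\setminus\{\xi_j:j\in J\}$. Expanding the products, we obtain
$$\mu(A)=4^{-b}\sum_E\pm k^{-|E|/2}.\tag{4.1}$$
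The sum is over the sets $E\subseteq\bigcup_{j\in J}E_j$ that contain an odd number of edges from each $E_j$, $j\in J$, and have $A'$ as their set of vertices of odd degree. If $b=0$, the sum is empty. If $b=1$, then $E$ is a nonempty matching covering exactly $A'$, and a single edge has the sign $+$. This proves (i).

For (ii), let $A\notin\mathcal F$ and $b\ge1$. Every $E$ in (4.1) now has $s\ge2$ edges. We claim that there are at most $(2b)^sk^{\lfloor s/4\rfloor}$ such sets for each $s$.

Fix an ordering of $A'$. Join its first vertex by a path in $E$ to another vertex of odd degree, delete the path, and repeat with the first remaining vertex of odd degree. What is finally left splits into cycles, each of length at least $4$. Traverse the paths and then the cycles. At each step, record the edge taken (at most $b$ choices) and whether the current path or cycle ends (two choices). Record also a starting vertex $\eta_l$ for each cycle ($k$ choices). These data determine $E$, which proves the claim.

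If $4b\le k^{1/4}$, it follows that
$$|\mu(A)|\le4^{-b}\Big(\frac{(2b)^2}k+\frac{(2b)^3}{k^{3/2}}+\sum_{s\ge4}(2bk^{-1/4})^s\Big)\le\frac{64\,b^4\,4^{-b}}k.$$
If $4b>k^{1/4}$, then $|\mu(A)|\le2^{-b}\le(4b)^42^{-b}/k$. Both numerators are bounded in $b$. □

**Theorem 4.2.** *There is a closed convex translation-invariant set $M\subset\mathcal L_p(\mathbb T)$, containing $\{g:\|g\|_\infty\le1\}$, with the following property. For every positive integer $n$, there is $f\in M$ with $\|f\|_G=7$ and*
$$\|f-M\cap\mathrm{span}_nG\|_p\ge c\,n^{-1/4}.$$

*Proof.* Choose pairwise disjoint sets $V_k\subset\{\cos3^jx:j\ge0\}$ with $|V_k|=3k$, $k\ge1$. Label each as above, and define
$$h_k=\frac1k\sum_{v\in V_k}v+\frac1{k^2}\sum_{A\text{ a triple in }V_k}\pi_A.$$
Let $K$ be the closed convex hull in $\mathcal L_p$ of $0$ and all translates of all $h_k$. Put
$$M=\{g:\ \|g-\hat g(0)-h\|_\infty\le3-\hat g(0)\text{ for some }h\in K\}.$$
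This set is convex and translation-invariant. It is closed because $K$ is weakly compact and $\|\cdot\|_\infty$ is weakly lower semicontinuous on $\mathcal L_p$. The choice $h=0$ shows that it contains the unit ball of the uniform norm.

Given $n$, take $k=\lceil\sqrt{2n}\rceil$ and $f=3+h_k$. Then $f\in M$ and $\|f\|_G=7$. Let $g\in M\cap\mathrm{span}_nG$, let $h\in K$ correspond to $g$, and put $\varepsilon=\|f-g\|_p$. As $0\le3-\hat g(0)=\int(f-g)\le\varepsilon$, we have
$$\|g-\hat g(0)-h\|_\infty\le\varepsilon,\qquad\|h_k-h\|_p\le3\varepsilon.\tag{4.2}$$

We first show that $h$ retains most of the small terms of $h_k$. For a singleton or a triple $A\subseteq V_k$, let $\beta_A=\int h\pi_A\big/\int h_k\pi_A$. The denominator is $1/(2k)$ for singletons and $1/(8k^2)$ for triples. We claim that $\int h\pi_A=0$ for all other $A\subseteq V_k$, and that for each triple $A$,
$$0\le1-\beta_A\le\sum_{v\in A}(1-\beta_{\{v\}}).\tag{4.3}$$
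These conditions on $h$ are closed and convex, so it suffices to check them on the generators of $K$. The vanishing follows from disjointness of spectra. For $h=h_k(\cdot+t)$, we have $\beta_A=\pi_A(t)$, and (4.3) is the inequality $0\le 1-xyz\le(1-x)+(1-y)+(1-z)$ on $[-1,1]^3$. For the remaining generators, all $\beta_A$ are zero.

Summing (4.3) and using (4.2) and Proposition A.1 (ii), we get
$$\sum_{A\text{ a triple}}(1-\beta_A)\le2k^2\int(h_k-h)\sum_{v\in V_k}v\le Ck^{5/2}\varepsilon.\tag{4.4}$$

Now let $\mathcal F$ consist of the triples in $V_k$ not occupied by $g$. Then $|\mathcal F|\ge k^2-n\ge k^2/2$. With the variables from Lemma 4.1, define
$$W=\mathbb E\prod_{v\in V_k}(1+Y_vv)=\sum_{A\subseteq V_k}\mu(A)\pi_A.$$
Then $W\ge0$ and $\|W\|_1=1$. Let $W'$ be the part of the last sum taken over the nonempty sets occupied by $g$. By Lemma 4.1 (ii), $\|W'\|_1\le\|W'\|_2\le C_1\sqrt n/k\le C_1$.

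The function $W-W'$ is orthogonal to $g-\hat g(0)$. So by (4.2), Lemma 4.1 (i), (4.3), and (4.4),
$$(1+C_1)\,\varepsilon\ge\int h\,(W-W')=\frac1{32k^{5/2}}\sum_{A\in\mathcal F}\beta_A\ge\frac1{64\sqrt k}-C\varepsilon.$$
Hence $\varepsilon\ge c/\sqrt k\ge c\,n^{-1/4}$. □

For $\Phi(g)=\|g-f\|_p$, the modulus of continuity is $\alpha(t)=t$. So both parts of Theorem 3.2 have the best possible order in $n$. The next proposition shows that translation invariance cannot be omitted there.

**Proposition 4.3.** *For every $n$, there are a closed convex set $M\subset\mathcal L_p(\mathbb T)$ containing $\{g:\|g\|_\infty\le1\}$ and $f\in M$ with $\|f\|_G=3$ such that $\|f-M\cap\mathrm{span}_nG\|_p\ge1/32$.*

*Proof.* Let $V$ consist of $2n$ functions $\cos3^jx$, and let $f=2+(2n)^{-1}\sum_{v\in V}v$. Let $M$ be the set of functions $g=(1-s)f+sw$ with $0\le s\le1$ and $\|w\|_\infty\le1$. It is convex and weakly compact. For such $g$, we have $\|f-g\|_p\ge\int(f-g)\ge s$ and $\|f-g\|_\infty\le4s$.

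If also $g\in\mathrm{span}_nG$, delete from $V$ one element of each nonempty subset occupied by $g$. A set $V'$ of at least $n$ elements remains. The function $W=\prod_{v\in V'}(1+v)-1$ satisfies $\int gW=0$, $\int fW\ge1/4$, and $\|W\|_1\le2$. Thus $4s\ge1/8$. □

## 5. Rates for nonnegative admissible solutions

We turn to the cone $M_+$ and to solutions $|h|^2$. Squaring a sampled approximation of $h$ gives only the rate $n^{-1/4}$, since the number of terms is squared. It is better to average many short squares, as in Bartlett's method of spectral estimation [2].

**Theorem 5.1.** *For every complex function $h$ of finite variation on $\mathbb T^d$ and every positive integer $n$,*
$$\big\||h|^2-M_+\cap\mathrm{span}_nG\big\|_p\le C\|h\|_G^2\,n^{-1/3}.$$

*Proof.* Assume $\|h\|_G=1$ and put $N=\lfloor n^{1/3}\rfloor$. Divide $N^2$ independent samples of $h$ into $N$ groups of size $N$, with averages $h_1,\dots,h_N$. Then $g=N^{-1}\sum_j|h_j|^2$ belongs to $M_+\cap\mathrm{span}_{N^3}G$, and
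$$g-|h|^2=2\,\mathrm{Re}\Big(\bar h\,\frac1N\sum_j(h_j-h)\Big)+\frac1N\sum_j|h_j-h|^2.$$
Apply Proposition 2.1 (i) to all $N^2$ samples with $s=p_*$, and to each group with $s=2p_*$. As $|h|\le1$, this gives $\mathbb E\|g-|h|^2\|_p\le C/N$. □

The lower bound rests on two lemmas. The first says that a sparse polynomial cannot distinguish between nearby level sets of a sum of logarithmically many independent cosines. It is a quantitative form of the device by which Malliavin disproved spectral synthesis ([15]; see also [17, Section 7.6]).

**Lemma 5.2.** *Let $m\ge9$ and $B>0$. Let $t(\psi)=t_0(\psi)+\sum_{j=1}^mb_j\cos\psi_j$ be a real trigonometric polynomial on a torus, where $t_0$ does not depend on $\psi_1,\dots,\psi_m$ and all $b_j\ge1/B$. For every real trigonometric polynomial $v$, the image of the measure $v\,d\psi$ under $t$ has a continuously differentiable density $D[v]$ on $\mathbb R$. If $v$ has at most $2^m$ nonzero Fourier coefficients, then*
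$$\|D[v]\|_\infty\le4B\|v\|_1,\qquad\|D[v]'\|_\infty\le31B^2\|v\|_1.$$

*Proof.* By linearity, it suffices to consider $v$ with at most $2^m$ nonzero coefficients. The Fourier transform $\varphi(s)=\int ve^{ist}\,d\psi$ of the image measure satisfies $|\varphi|\le\|v\|_1$.

Expand $v$ into exponentials, whose coefficients have modulus at most $\|v\|_1$. For each exponential, the integral over $\psi_1,\dots,\psi_m$ factorizes. By Proposition A.1 (iv),
$$|\varphi(s)|\le2^m(B/|s|)^{m/3}\|v\|_1=(8B/|s|)^{m/3}\|v\|_1.$$
Hence $|\varphi(s)|\le\min\{1,(8B/|s|)^3\}\|v\|_1$. So $\int|\varphi|\,ds\le24B\|v\|_1$ and $\int|s\varphi|\,ds\le192B^2\|v\|_1$, and Fourier inversion completes the proof. □

The second lemma gives random variables with a common bias of order $\rho$ whose second moments, normally of order $\rho^2$, cancel along the edges of a prescribed graph. It uses negative correlations on edges, as vector colorings do [12].

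**Lemma 5.3.** *Let $0<\rho\le1$, and let a graph on a finite set $I$ have all degrees at most $1/(2\rho^2)$. There are random variables $Y_j\in[-1,1]$, $j\in I$, such that:*

*(i) $\mathbb EY_j=e^{-1/2}\sin\rho$ for all $j$;*

*(ii) $|\mathbb E\prod_{j\in A}Y_j|\le C_2\rho^3$ whenever $A$ is an edge or $|A|\ge3$, where $C_2$ is an absolute constant.*

*Proof.* Let $X$ be a centered Gaussian vector with unit variances, covariance $-\rho^2$ on edges, and covariance $0$ on the other pairs. It exists because this matrix is diagonally dominant. Put $Y_j=\sin(X_j+\rho)$. Then (i) holds.

Let $b=|A|$ and let $\sigma_j$, $j\in A$, be independent uniform signs. Put $L=\sum_{j\in A}\sigma_j$ and $Q=\sum\sigma_j\sigma_l$, the latter sum being over the edges inside $A$. Writing the sines in terms of exponentials, we obtain
$$\mathbb E\prod_{j\in A}Y_j=i^{-b}e^{-b/2}\Psi(\rho),\qquad\Psi(s)=\mathbb E_\sigma\Big[e^{isL+s^2Q}\prod_{j\in A}\sigma_j\Big].$$
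The second-order Taylor polynomial of the exponential at $s=0$ is $1+isL+s^2(Q-L^2/2)$. If $b\ge3$, it is orthogonal to $\prod_{j\in A}\sigma_j$, since its degree in $\sigma$ is at most two. The same is true when $A$ is an edge, since then $Q-L^2/2=-1$. So $\Psi(0)=\Psi'(0)=\Psi''(0)=0$.

For $0\le s\le\rho$, the bound on the degrees gives $s^2|Q|\le b/4$. As $|L|\le b$ and $|Q|\le b^2/2$, we have $|\Psi'''(s)|\le14b^6e^{b/4}$. By Taylor's formula, the moment has modulus at most $3b^6e^{-b/4}\rho^3$, which proves (ii). □

**Theorem 5.4.** *Let $H$ be given by (1.1). For almost every $x_0\in\mathbb T$, the function $h=H-H(x_0)$ has the following property. For every $p\in(1,\infty)$, there are $c,C>0$ such that for all $n\ge2$,*
$$\frac c{n^{1/3}\ln^6n}\le\|h^2-M_+\cap\mathrm{span}_nG\|_p\le\frac C{n^{1/3}}.$$

In the proof we split $h$ as $t+u$, where $u$ contains about $n^{2/3}$ of the cosines. The term $u^2$ is negligible in norm, but $t^2+2tu$ is negative where $u=-t\ne0$. We construct a positive functional that detects this negativity and is nearly insensitive to the terms that an approximant uses to repair it.

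*Proof.* Write $a_j=1/(j\ln^2(j+1))$ for $j\ge1$ and $\lambda_j=2^{j^2}$ for $j\ge0$. As $\sum a_j<\infty$, the upper bound follows from Theorem 5.1.

For the lower bound, monotonicity in $p$ and $n$ allows us to assume that $p\le2$ and that $n$ is large. Constants may now depend on $x_0$. Put
$$m=\lceil3\log_2n\rceil,\qquad k=\lceil8n^{2/3}\rceil,\qquad\rho=n^{-1/6},$$
so that $m\ge9$ and $2m\le k\le n/2$. Fix $g\in M_+\cap\mathrm{span}_nG$.

*Step 1: choice of $x_0$.* Let $\nu$ be the distribution of $H$, and let $\eta>0$. Consider the half-open dyadic intervals $J$ of length at most $1$ that meet the range of $H$ and satisfy $\nu(J)<\eta|J|$. The maximal ones are disjoint and lie in a fixed bounded set. So their union has $\nu$-measure at most $C\eta$. If $H(x_0)$ is outside this union, then
$$|\{x:|h(x)|\le\delta\}|\ge\eta\delta/2\qquad(0<\delta\le1).\tag{5.1}$$
Letting $\eta\to0$, we see that almost every $x_0$ satisfies (5.1) for some $\eta>0$. Fix such an $x_0$.

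*Step 2: passage to independent variables.* Let $\mathcal J=\{0\}\cup\{m+1,\dots,n\}$. Put $N_0=\lambda_{m+1}/2$, and $N_j=\lambda_{j+1}/(2\lambda_j)=4^j$ for the other $j\in\mathcal J$. An integer has at most one representation $\sum_{j\in\mathcal J}l_j\lambda_j$ with $|l_j|<N_j$. Indeed, at the first index where two representations differed, the difference of the digits would be divisible by $2N_j$.

With the Fejér kernels $F_N(z)=\sum_{|l|<N}(1-|l|/N)e^{ilz}$, define
$$Tg(\theta)=\int_{\mathbb T}g(x)\prod_{j\in\mathcal J}F_{N_j}(\theta_j-\lambda_jx)\,dx,\qquad\theta\in\mathbb T^{\mathcal J}.$$
By uniqueness of the representations, $T1=1$ and $T$ maps each exponential to a multiple of one exponential. So $Tg$ is a nonnegative element of $\mathrm{span}_nG$ on $\mathbb T^{\mathcal J}$.

Let $x$ be uniform on $\mathbb T$, and let $\theta_j=\lambda_jx+z_j$, where the $z_j$ have densities $F_{N_j}$ and are independent of each other and of $x$. As $T1=1$, the vector $\theta$ is uniform on $\mathbb T^{\mathcal J}$ and $Tg(\theta)=\mathbb E[g(x)\mid\theta]$. Put
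$$\tilde h(\theta)=-H(x_0)+\sum_{j=1}^ma_j\cos(\lambda_j\theta_0)+\sum_{j=m+1}^na_j\cos\theta_j.$$
We have $\mathbb E|e^{ilz_j}-1|^2=2|l|/N_j$ for $|l|\le N_j$. Therefore each cosine above differs from $\cos\lambda_jx$ by at most $\sqrt2\cdot2^{-m}$ in root mean square. Since $\sum_{j>n}a_j^2\le C/n$,
$$\mathbb E|h(x)-\tilde h(\theta)|^2\le C/n.\tag{5.2}$$

Let $U=\{k+1,\dots,2k\}$ and $\phi=(\theta_j)_{j\in U}$, and let $\psi$ denote the remaining variables. Write
$$\tilde h=t(\psi)+u(\phi),\qquad u=\sum_{j\in U}a_j\cos\theta_j.$$
By Proposition A.1 (iii), $\|u\|_4\le C/\sqrt k$. Set
$$f_0=t^2+2tu=\tilde h^2-u^2,\qquad w=Tg-f_0.$$
The functions $h$ and $\tilde h$ are bounded independently of $n$, and conditional expectation is a contraction. So (5.2) and $\|u^2\|_2\le C/k$ give
$$\|w\|_p\le\|g-h^2\|_p+Cn^{-1/2}.\tag{5.3}$$
The polynomial $w$ has at most $2n+(2n+1)^2\le2^m$ nonzero Fourier coefficients.

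*Step 3: level sets of $t$.* Lemma 5.2 applies to $t$ with the variables $\theta_{m+1},\dots,\theta_{2m}$ and $B=1/a_{2m}\le C\ln^2n$. By (5.2), $\mathbb E|h(x)-t(\psi)|^2\le C/k\le C\rho^4$. From (5.1) and Chebyshev's inequality,
$$\mathbb P(|t|\le2\rho)\ge\eta\rho/2-C\rho^2\ge\eta\rho/4.$$
So the density $D[1]$ of $t$ is at least $\eta/16$ at some point of $[-2\rho,2\rho]$. Its derivative is bounded by $31B^2$, and $B^2\rho\to0$. Hence
$$D[1](s)\ge\eta/32\qquad(|s|\le2\rho).\tag{5.4}$$

*Step 4: weights adapted to $g$.* For trigonometric polynomials $v(\psi,\phi)$ and $W(\phi)$, write $\langle v,W\rangle=\int vW\,d\phi$. This is a polynomial in $\psi$ with no more nonzero coefficients than $v$, and $\|\langle v,W\rangle\|_1\le\|v\|_p\|W\|_q$.

For $A\subseteq U$, put $\chi_A=\prod_{j\in A}\cos\theta_j$. Let $\mathcal S$ be the family of sets $A$ with $|A|\ge2$ and $\langle Tg,\chi_A\rangle\not\equiv0$. A term $\cos(l\cdot\theta+b)$ can contribute only to $A=\{j\in U:l_j\ne0\}$. Thus $|\mathcal S|\le n$.

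The two-element members of $\mathcal S$ form a graph on $U$. Let $I$ be the set of its vertices of degree at most $4n/k$. Then $|I|\ge k/2$ and $4n/k\le1/(2\rho^2)$. Apply Lemma 5.3 to the subgraph induced on $I$. With $\beta=(q-1)^{-1/2}\le1$, define
$$W_\pm(\phi)=\mathbb E_Y\prod_{j\in I}(1\mp\beta Y_j\cos\theta_j)\ge0.$$

Expand $W_\pm$ in the functions $\chi_A$. As $f_0$ is affine in the $\cos\theta_j$, $j\in U$, we have $\langle w,\chi_A\rangle=0$ whenever $|A|\ge2$ and $A\notin\mathcal S$. Consequently,
$$\langle w,W_\pm\rangle=\langle w,\,1\mp L+R_\pm\rangle,\tag{5.5}$$
where, with $\kappa=\beta e^{-1/2}\sin\rho$,
$$L=\kappa\sum_{j\in I}\cos\theta_j,\qquad R_\pm=\sum_{A\in\mathcal S,\ A\subseteq I}(\mp\beta)^{|A|}\Big(\mathbb E\prod_{j\in A}Y_j\Big)\chi_A.$$
By Proposition A.1 (iii) and Lemma 5.3 (ii),
$$\|L\|_q\le\rho\sqrt k,\qquad\|R_\pm\|_q\le C_2\sqrt n\,\rho^3=C_2.\tag{5.6}$$

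*Step 5: a positive functional.* Put $\tau=\frac\kappa2\sum_{j\in I}a_j$. Then $c\rho/\ln^2n\le\tau\le C\rho/\ln^2n$. Define
$$\Lambda(v)=D[\langle v,W_+\rangle](\tau)+D[\langle v,W_-\rangle](-\tau).$$
A continuous density of a nonnegative measure is nonnegative everywhere, so $\Lambda(Tg)\ge0$.

On the other hand, $\langle u,W_\pm\rangle=\mp\tau$, and hence $\langle f_0,W_\pm\rangle=t^2\mp2\tau t$. Since $D[t^j](s)=s^jD[1](s)$,
$$\Lambda(f_0)=-\tau^2\big(D[1](\tau)+D[1](-\tau)\big).$$
By (5.4), it follows that $\Lambda(w)\ge c\tau^2$.

To bound $\Lambda(w)$ from above, use (5.5):
$$\Lambda(w)=\sum_\pm D[\langle w,1+R_\pm\rangle](\pm\tau)-\Big(D[\langle w,L\rangle](\tau)-D[\langle w,L\rangle](-\tau)\Big).$$
Apply the first estimate of Lemma 5.2 to the sum and the second to the difference. With (5.6), we get
$$\Lambda(w)\le C\big(B+B^2\tau\rho\sqrt k\big)\|w\|_p\le C(\ln^2n)\,\|w\|_p,$$
because $B\le C\ln^2n$ and $\rho^2\sqrt k\le C$. Therefore
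$$\|w\|_p\ge\frac{c\,\tau^2}{\ln^2n}\ge\frac c{n^{1/3}\ln^6n}.$$
For large $n$, the lower bound now follows from (5.3). □

## 6. Application to amplitude constraints

Let $M_1=\{g\in\mathcal L_p(\mathbb T):|g|\le1\}$, and consider the best approximation problem of minimizing $\|g-f\|_p$ over $M_1$, where $f\in M_1$. The worst-case exponent of the extended Ritz method drops as soon as the variation of the solution is allowed to exceed the amplitude bound.

**Corollary 6.1.** *For all $n\ge2$:*

*(i) if $\|f\|_G\le1$, then $\|f-M_1\cap\mathrm{span}_nG\|_p\le Cn^{-1/2}$;*

*(ii) if $f\in M_1$ has finite variation, then $\|f-M_1\cap\mathrm{span}_nG\|_p\le C\|f\|_G\,n^{-1/4}$;*

*(iii) for every $\delta>0$, there are $f\in M_1$ with $\|f\|_G\le1+\delta$ and $c>0$, both independent of $n$, such that $\|f-M_1\cap\mathrm{span}_nG\|_p\ge c\,n^{-1/3}\ln^{-6}n$.*

*Proof.* Items (i) and (ii) follow from Proposition 2.1 (ii) and Theorem 3.2. For (iii), take $h$ from Theorem 5.4 and put $f=1-\gamma h^2$, where $\gamma=\min(\delta,1)/\|h\|_G^2$. If $g\in M_1\cap\mathrm{span}_nG$, then $(1-g)/\gamma\in M_+\cap\mathrm{span}_{n+1}G$, and Theorem 5.4 applies. □

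## 7. Discussion

The interior-point hypothesis of [13] determines the exponent in its estimates. For the trigonometric basis, a ball of the ambient norm guarantees the rate $n^{-1/2}$. A ball of the uniform norm guarantees exactly $n^{-1/4}$ for translation-invariant sets, and no uniform rate for general ones.

These losses occur for well-conditioned problems. For example, with $h$ from Theorem 5.4, the functional $\Phi(g)=\|g-h^2\|_2^2$ is uniformly convex and has the same minimum point over $M_+$ as over the whole space. Yet its infimum over $M_+\cap\mathrm{span}_nG$ is $n^{-2/3+o(1)}$, while its infimum over $\mathrm{span}_nG$ is $O(1/n)$.

The lower bounds hold in every dimension. Integration over $x_2,\dots,x_d$ preserves pointwise bounds and increases neither the norms nor the number of terms. In Theorem 4.2, one replaces $M$ by its preimage under this map.

The worst-case exponents for $M_+$ and $M_1$ over all their elements of finite variation remain open. By (3.1), Theorem 5.4, and Corollary 6.1, both lie in $[1/4,1/3]$. Theorem 4.2 shows that any improvement on $1/4$ must use more than convexity, translation invariance, and the presence of a uniform-norm ball.

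## Appendix A

The following published inequalities are used above.

**Proposition A.1.** *Let $2\le s<\infty$.*

*(i) (Marcinkiewicz–Zygmund; see [4, Lemma 3.1].) There is an absolute constant $C$ such that independent, bounded, centered complex random variables $X_j$ satisfy*
$$\mathbb E\Big|\sum_jX_j\Big|^s\le(Cs)^{s/2}\,\mathbb E\Big(\sum_j|X_j|^2\Big)^{s/2}.$$

*(ii) (Zygmund [22, Chapter V, Section 8].) For finite real sequences $(c_j)$, $\|\sum_jc_j\cos3^jx\|_s\le C_s(\sum_jc_j^2)^{1/2}$.*

*(iii) (Bonami [3].) For real coefficients $c_A$ indexed by the subsets of a finite set $I$,*
$$\Big\|\sum_{A\subseteq I}(s-1)^{-|A|/2}c_A\prod_{j\in A}\cos\theta_j\Big\|_{\mathcal L_s(\mathbb T^I)}\le\Big(\sum_Ac_A^2\Big)^{1/2}.$$

*(iv) (Landau [14].) For every integer $l$ and real $y\ne0$,*
$$\Big|\int_{\mathbb T}e^{il\theta+iy\cos\theta}\,d\theta\Big|=|J_l(y)|\le|y|^{-1/3}.$$

Item (iii) is usually stated for independent signs. The present form follows by conditioning on the numbers $|\cos\theta_j|\le1$. Item (ii) extends to $1\le s<2$ by monotonicity of the norms.
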